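# Keeping All Half-Spaces Can Slow the Hybrid Projection Method from a Linear Rate to $n^{-1/4}$, the Worst Exponent for Nonexpansive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We compare two projection methods in Hilbert space, using the same mapping, starting point and parameters: the hybrid method, which keeps two half-spaces, and its nested version, which keeps all of them. Chen, Wan, Yuan and Zheng (2011) asserted that the nested version converges faster. For every constant relaxation parameter in $(0,1]$, we construct a firmly nonexpansive mapping on $\ell^2$ for which the hybrid method converges linearly, while the nested method has error of order $n^{-1/4}$ at all but logarithmically many indices. A comparison theorem shows that no nonexpansive mapping gives a worse exponent. The possible loss in the other direction is smaller: for nonexpansive mappings of the whole space, linear convergence of the nested method forces the hybrid method to have error $O(n^{-1/2}\log n)$. For relatively nonexpansive mappings the slowdown can be arbitrary, already in the plane.

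## 1. Introduction

In what follows, $E$ is a real Hilbert space, $C\subset E$ is nonempty, closed and convex, and $P_K$ is the metric projection onto a closed convex set $K$. We consider mappings $T:C\to C$ whose fixed point set $F(T)$ is nonempty. Such a mapping is *firmly nonexpansive* if $2T-I$ is nonexpansive. It is *relatively nonexpansive* if $\|Tx-z\|\le\|x-z\|$ for $x\in C$, $z\in F(T)$, and $I-T$ is demiclosed at $0$. Given $x_0,x\in C$ and $\lambda\in(0,1]$, put

$$H_\lambda(x)=\{z\in E:\|z-(1-\lambda)x-\lambda Tx\|\le\|z-x\|\},\qquad Q(x)=\{z\in E:\langle x-x_0,z-x\rangle\ge0\}.\tag{1.1}$$

We call $H_\lambda(x)$ the *cut* at $x$.

The *hybrid method* of Nakajo and Takahashi [11], which has its roots in the work of Haugazeau [8] (see also [2]), is

$$w_0=x_0,\qquad w_{n+1}=P_{C\cap H_{\lambda_n}(w_n)\cap Q(w_n)}\,x_0.\tag{1.2}$$

Matsushita and Takahashi [10] extended it to relatively nonexpansive mappings in Banach spaces, and Qin and Su [14] treated a Halpern-type variant. Takahashi, Takeuchi and Kubota [16] and Su and Qin [15] proposed keeping every cut. This gives the shrinking projection method, or *nested method*,

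$$x_{n+1}=P_{C\cap H_{\lambda_0}(x_0)\cap\dots\cap H_{\lambda_n}(x_n)}\,x_0.\tag{1.3}$$

If $T$ is relatively nonexpansive and $\inf\lambda_n>0$, both sequences converge strongly to $p=P_{F(T)}x_0$.

Chen, Wan, Yuan and Zheng [6] used nested sets to treat weak Bregman relatively nonexpansive mappings; see also [1]. For the Bregman function $\frac12\|\cdot\|^2$ and zero errors, their algorithm (3.1) is (1.3) with $\lambda_n=(1-\alpha_n)\beta_n$, because their sets $Q_n$ add no constraint. They state, without proof, that their algorithms converge faster than those of [10] and [14]. This is plausible, since from a common current point the nested method moves at least as far from $x_0$ as the hybrid method does.

Slow convergence of individual projection methods is well documented; see [3] for alternating projections. The closest work we know is that of Pang [13], who gave examples in which Haugazeau's algorithm has objective error of order $1/n$, or converges arbitrarily slowly. We know of no earlier result that bounds the speed of either of (1.2), (1.3) in terms of the other on the same problem, or that shows (1.3) to have a worse rate.

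Our purpose is to determine how much of the assertion in [6] is true.

- For relatively nonexpansive mappings, (1.2) can converge linearly while (1.3) is arbitrarily slow (Example 2.7).
- For nonexpansive mappings, if (1.2) reaches a gap $\gamma$ (Definition 2.1) in $N$ steps, then (1.3) reaches the gap $4\gamma$ in $O(N^2/\gamma^2)$ steps. When $C=E$, the reverse comparison costs only $O(N^2/\gamma)$ (Theorem 3.1).
- In $\ell^2$, neither exponent in $N^2/\gamma^2$ can be lowered (Theorems 3.3 and 3.4). In particular, keeping all cuts can turn linear convergence into convergence of order $n^{-1/4}$.

## 2. Preliminaries

We exclude the trivial case $x_0\in F(T)$. After translating and rescaling, we always assume that $x_0=0$ and $\|p\|=1$. The cut at $x$ can be written as

$$H_\lambda(x)=\{z:\langle d,z-x\rangle+\|d\|^2\le0\},\qquad d=\tfrac\lambda2(x-Tx).\tag{2.1}$$

**Definition 2.1.** The *gap* of a point $x$ is $\Gamma(x)=1-\|x\|$. A vector $\nu$ is an *inner normal* of a convex set $K$ at $y\in K$ if $\langle\nu,z-y\rangle\ge0$ for all $z\in K$.

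The inner normals at $y$ form a convex cone, and $y=P_K0$ exactly when $y$ belongs to this cone. We use this test to identify all projections below.

**Lemma 2.2.** *Let $T$ be relatively nonexpansive, and let $\{v_n\}$ be either of the sequences (1.2), (1.3).*

*(i) If $z\in C$ lies in the cuts at $v_0,\dots,v_n$, then $\|v_{n+1}\|\le\|z\|$ and $z\in Q(v_{n+1})$.*

*(ii) $\|v_{n+1}\|^2-\|v_n\|^2\ge\|v_{n+1}-v_n\|^2\ge\frac{\lambda_n^2}4\|v_n-Tv_n\|^2$.*

*(iii) $0\le\Gamma(v_n)\le\|v_n-p\|\le\sqrt{2\Gamma(v_n)}$.*

*Proof.* If $v=P_K0$, then $K\subset Q(v)$. Induction now shows that the point $z$ in (i) lies in the set defining $v_{n+1}$, which proves (i). Part (ii) holds because $v_{n+1}\in Q(v_n)\cap H_{\lambda_n}(v_n)$. By (i), $p\in Q(v_n)$. Hence $\|v_n-p\|^2\le1-\|v_n\|^2$, and (iii) follows. ∎

**Lemma 2.3** (see [4, 9, 17]). *A nonexpansive self-mapping of a nonempty bounded closed convex subset of $E$ has a fixed point. A nonexpansive mapping from any subset of $E$ into $E$ has a nonexpansive extension to $E$.*

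The points $u$ in the next result lie on Browder's approximating curve [5]. They impose the same speed limit on both methods.

**Proposition 2.4.** *Let $T$ be nonexpansive. For each $\rho\in(0,1)$ we can choose $u\in C$ and $R=R(\rho)>0$ with $\|u\|=\rho$ and $Tu=(1+R/\rho)u$. The function $R$ is nonincreasing. If $y\in C$, $\|y\|\le\rho$, $\lambda\in(0,1]$ and $d=\frac\lambda2(y-Ty)$, then*

$$\langle d,y-Tu\rangle-\|d\|^2\ge\frac{\lambda R^2}4,\qquad\|y-Ty\|^2\ge R^2(\rho-\|y\|).\tag{2.2}$$

*For either sequence $\{v_n\}$ and all $k\ge0$,*

$$\|v_n\|\le\rho\quad\Longrightarrow\quad\|v_{n+k}\|\le\rho+kR(\rho).\tag{2.3}$$

*Proof.* Let $B$ be the closed ball of radius $\rho$ about $0$. Since $0\in C$, the mapping $P_BT$ sends $B\cap C$ into itself, so it has a fixed point $u$. As $B\cap F(T)=\emptyset$, we have $Tu\notin B$. Thus $Tu$ has the stated form.

Let $\rho<\rho'$, with corresponding $u',R'$. Monotonicity of $I-T$ gives

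$$R(\rho'-\rho)\ge\frac R\rho\langle u,u'-u\rangle\ge\frac{R'}{\rho'}\langle u',u'-u\rangle\ge R'(\rho'-\rho),$$

so $R\ge R'$.

Since $u=P_BTu$ and $y\in B$,

$$\|Tu-y\|^2\ge R^2+\|u-y\|^2\ge R^2+\|Tu-Ty\|^2.$$

Equivalently, $2\langle y-Ty,y-Tu\rangle\ge R^2+\|y-Ty\|^2$. Multiplying by $\lambda/4$ gives the first inequality in (2.2). Monotonicity also gives

$$\langle y-Ty,y-u\rangle\ge\frac R{2\rho}\left(\rho^2-\|y\|^2+\|y-u\|^2\right)\ge\frac R\rho\sqrt{\rho^2-\|y\|^2}\,\|y-u\|.$$

The second inequality follows, since $(\rho^2-\|y\|^2)/\rho^2\ge\rho-\|y\|$.

If $\|v_n\|\le\rho$, then $v_0,\dots,v_n\in B$, and $Tu$ lies in all their cuts by (2.2). Hence $\|v_{n+1}\|\le\rho+R(\rho)$. Iterating proves (2.3), because $R$ is nonincreasing and all iterates have norm at most $1$. ∎

Our examples prescribe a mapping along orbits and then extend it, as in Genel and Lindenstrauss [7]. The use of a new orthogonal direction at each step is familiar from complexity lower bounds [12].

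**Definition 2.5.** A *configuration* is a set $Y\subset E$ together with a map $d:Y\to E$. Its cut at $y\in Y$ is

$$H(y)=\{z:\langle d(y),z-y\rangle+\|d(y)\|^2\le0\}.$$

Its *hybrid* and *nested orbits* are defined by (1.2) and (1.3) with these cuts and $C=E$, provided that they stay in $Y$. We write

$$[y,y']=\langle d(y)-d(y'),y-y'\rangle.$$

The configuration is *$L$-cocoercive* if $[y,y']\ge L\|d(y)-d(y')\|^2$ for all $y,y'\in Y$.

**Remark 2.6.** Let $L=2/\lambda$ and $Ty=y-Ld(y)$ on $Y$. Then $H_\lambda(y)=H(y)$. If the configuration is $L$-cocoercive, then $2T-I$ is nonexpansive on $Y$. By Lemma 2.3, $T$ then extends to a firmly nonexpansive mapping of $E$.

We first settle the case of relatively nonexpansive mappings.

**Example 2.7.** Fix $\lambda_n\equiv\lambda\in(0,1]$ and a positive sequence $\eta_n\to0$. Let $C=E=\mathbb R^2$ and $p=(m,0)$, where $m=10/\lambda$; in this example we do not rescale. Prescribe the following cuts.

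| Point | $(0,0)$ | $(4,0)$ | $(4,1)$ | $(4,3)$ | $(\frac72,\frac72)$ |
|---|---|---|---|---|---|
| Cut | $z_1\ge4$ | $z_1+z_2\ge5$ | $z_1+z_2\ge7$ | $z_1\ge8$ | $z_1\ge9$ |

Both orbits begin with $(0,0),(4,0),(4,1)$. They continue with $x_3=(4,3)$, $x_4=(8,0)$ and $w_3=(\frac72,\frac72)$, $w_4=(9,0)$.

Let $b_4=9$ and $m-b_{n+1}=(1-\lambda/2)(m-b_n)$. Choose $8=a_4<a_5<\cdots$ tending to $m$ and avoiding all the $b_k$. Take this sequence so slow that $a_{n+1}-a_n<\lambda(m-a_n)$ for all $n$, and $m-a_n\ge\eta_n$ for all large $n$. Prescribe the cut $z_1\ge a_{n+1}$ at $(a_n,0)$ and the cut $z_1\ge b_{n+1}$ at $(b_n,0)$. Then $x_n=(a_n,0)$ and $w_n=(b_n,0)$ for $n\ge4$.

At each prescribed point put $d(y)=y-P_{H(y)}y$, and define $T$ as in Remark 2.6. The point $(1-\lambda)y+\lambda p$ is interior to $H(y)$, which is equivalent to $\|Ty-p\|<\|y-p\|$. The prescribed points form a closed discrete subset of $\mathbb R^2\setminus\{p\}$. By Tietze's theorem, $U(y)=(Ty-p)/\|y-p\|$ extends continuously to $\mathbb R^2\setminus\{p\}$ with values in the open unit disc.

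Set $Tx=p+\|x-p\|U(x)$ and $Tp=p$. This mapping is continuous and relatively nonexpansive, with $F(T)=\{p\}$. The hybrid method converges linearly, whereas $\|x_n-p\|\ge\eta_n$ for all large $n$.

For nonexpansive mappings the two orbits cannot be prescribed independently. The next result lets us delay the nested orbit while preserving cocoercivity.

**Proposition 2.8.** *Let $L\ge1$, and let $(Y,d)$ be a $4L$-cocoercive configuration in a Hilbert space $E_0$ whose nested orbit $\{y_j\}$ consists of distinct points. Put $d_j=d(y_j)$ and $K_j=\bigcap_{i<j}H(y_i)$. Suppose that for each $j$ in a set $J$ there is $\varepsilon_j>0$ with $\varepsilon_j^2\le1/(16L)$ such that*

*(a) $y_j+2\varepsilon_j^{-2}d_j$ is an inner normal of $K_j$ at $y_j$;*

*(b) $[y_j,y']\ge4\varepsilon_j^2\left(4L\|d_j\|^2+|\langle d_j,y_j-y'\rangle|\right)$ for all $y'\in Y\setminus\{y_j\}$.*

*Then there is an $L$-cocoercive configuration in $E_0\oplus\ell^2$ that agrees with $(Y,d)$ on $Y\setminus\{y_j:j\in J\}$. Its nested orbit is obtained by inserting, after each $y_j$ with $j\in J$, a finite list of at least $1/(64L\varepsilon_j^2)$ points of $y_j+\ell^2$.*

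*Proof.* Fix $j\in J$ and drop this index. Put

$$\delta=\|d\|,\qquad\omega=\frac1{4\sqrt L},\qquad\mu=\frac{1+\varepsilon^2+\omega^2}{\omega^2},\qquad m=\left\lfloor\frac{\omega^2}{4\varepsilon^2}\right\rfloor.$$

Take orthonormal vectors $g_0,\dots,g_m\in\ell^2$, orthogonal to those used for the other indices. Define

$$z_0=y,\qquad z_1=y+\frac\delta\varepsilon g_0,\qquad z_{k+1}=z_k+\mu\omega\delta g_k\quad(1\le k\le m),$$

and assign the new values

$$\tilde d(z_0)=\frac{d-\varepsilon\delta g_0}{1+\varepsilon^2},\qquad\tilde d(z_k)=d+\varepsilon\delta g_0-\omega\delta g_k\quad(1\le k\le m),\qquad\tilde d(z_{m+1})=d.$$

This inserts $m+1\ge1/(64L\varepsilon^2)$ points.

Firstly, we identify the orbit. Regard the old cuts as half-spaces of $E_0\oplus\ell^2$. Direct substitution shows three facts:

- The cut at $z_{m+1}$ is the old cut at $y$.
- Every point of that old cut orthogonal to $g_0,\dots,g_m$ lies in the new cuts at $z_0,\dots,z_m$.
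- For $i<k$, the point $z_k$ lies on the boundary of the cut at $z_i$.

Thus each proposed iterate lies in all preceding cuts. Put $\nu_0=-d+\varepsilon\delta g_0$ and $\nu_i=-\tilde d(z_i)$ for $1\le i\le m$. For $0\le k\le m$,

$$z_{k+1}=\left(y+(\varepsilon^{-2}+2k\mu)d\right)+(\varepsilon^{-2}+k\mu)\nu_0+\mu\sum_{i=1}^k\nu_i.$$

Since $2m\mu\le\varepsilon^{-2}$, the first term is a convex combination of $y$ and the vector in (a). Hence every term is an inner normal, at $z_{k+1}$, of the intersection of the preceding cuts. So $z_{k+1}$ follows $z_k$. After $z_{m+1}$, the intersection is contained in $K_{j+1}$ and contains $y_{j+1}$, so $y_{j+1}$ comes next.

Secondly, we check cocoercivity. For a point $z$ with $E_0$-component $y$, write $\tilde d(z)=d(y)+v(z)$. Then $\|v(z_0)\|\le\varepsilon\delta$, and $\|v(z_k)\|^2\le2\omega^2\delta^2$ for all $k$. For $i<k$,

$$\langle\tilde d(z_i),z_i-z_k\rangle=\|\tilde d(z_i)\|^2\ge\delta^2/2,\qquad\langle\tilde d(z_k),z_k-z_i\rangle\ge0.$$

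Since $L\|\tilde d(z_i)-\tilde d(z_k)\|^2\le8L\omega^2\delta^2=\delta^2/2$, these pairs satisfy the required inequality.

Now let $z,z'$ have different $E_0$-components $y,y'$. Then

$$\langle\tilde d(z)-\tilde d(z'),z-z'\rangle=[y,y']+\langle v(z),z-z'\rangle+\langle v(z'),z'-z\rangle,$$

$$L\|\tilde d(z)-\tilde d(z')\|^2\le\tfrac12[y,y']+4L\|v(z)\|^2+4L\|v(z')\|^2.$$

By symmetry it suffices to prove

$$\tfrac14[y,y']+\langle v(z),z-z'\rangle\ge4L\|v(z)\|^2.$$

This is clear if $v(z)=0$. For $z=z_k$ with $1\le k\le m$, the inner product equals $\delta^2$ and the right side is at most $\delta^2/2$. For $z=z_0$, the inner product is at least $-\varepsilon^2|\langle d,y-y'\rangle|$, and (b) applies. ∎

## 3. Main Results

We begin with the comparison theorem and then show that its first part has optimal exponents.

**Theorem 3.1.** *Let $T:C\to C$ be nonexpansive with $F(T)\neq\emptyset$, and let $0<\lambda\le\lambda_n\le1$. For all $n,N\ge1$,*

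$$\Gamma(x_n)\le\max\left\{4\Gamma(w_N),\ \frac{12N}{\lambda\sqrt n}\right\}.\tag{3.1}$$

*If $C=E$, then also*

$$\Gamma(w_n)\le\max\left\{2\Gamma(x_N),\ \frac{1160N^2}{\lambda^2n}\right\}.\tag{3.2}$$

*Proof.* Consider the following condition, where $A$ is a positive integer and $\bar s\ge0$:

$$R(1-s)\ge s/A\qquad(\bar s<s<1).\tag{3.3}$$

For either sequence $\{v_n\}$, (2.3) gives $1-\Gamma(v_N)\le1-s+NR(1-s)$. So (3.3) holds with $A=2N$ and $\bar s=2\Gamma(v_N)$. It therefore suffices to deduce from (3.3) that

$$\Gamma(x_n)\le\max\left\{2\bar s,\frac{6A}{\lambda\sqrt n}\right\},\qquad\text{and, if }C=E,\quad\Gamma(w_n)\le\max\left\{\bar s,\frac{290A^2}{\lambda^2n}\right\}.\tag{3.4}$$

Firstly, write $\Gamma_k=\Gamma(x_k)$ and suppose that $\Gamma_n>2\bar s$. For $k<n$, apply Lemma 2.2(ii) and (2.2) with $\rho=1-\Gamma_k/2$. This gives

$$2(\Gamma_k-\Gamma_{k+1})\ge\|x_{k+1}\|^2-\|x_k\|^2\ge\frac{\lambda^2\Gamma_k^3}{32A^2}.$$

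Hence $\Gamma_{k+1}^{-2}\ge\Gamma_k^{-2}+\lambda^2/(32A^2)$. Summing proves the first bound in (3.4).

Secondly, let $C=E$. Fix $\rho\in(0,1)$, take $u,R$ from Proposition 2.4, and consider the shell $\rho-R\le\|w\|\le\rho$. Put $S(w)=\langle w,Tu-w\rangle$. For a hybrid iterate $w$ in this shell, Lemma 2.2(i) and (2.2) give

$$0\le S(w)\le\|w\|(\|Tu\|-\|w\|)\le2R\|w\|.$$

Let $w^+$ be the next iterate, and let $d\ne0$ define the cut at $w$ as in (2.1). Since $w^+$ is a projection onto two half-spaces, there are multipliers $\alpha,\mu\ge0$ with $w^+=\alpha w-\mu d$. Complementary slackness yields

$$\langle w^+,z-w^+\rangle=\alpha\langle w,z-w\rangle+\mu\left(\langle d,w-z\rangle-\|d\|^2\right)\qquad(z\in E).\tag{3.5}$$

Taking $z=w$ gives $\mu\|d\|^2=\langle w^+,w^+-w\rangle$. As $w^+\in Q(w)$, it follows that

$$\|d\|^2\le\|w^+-w\|^2\le\mu\|d\|^2\le\|w^+\|^2-\|w\|^2.$$

In particular $\mu\ge1$. Also $\|w\|\le\|w^+\|\le\alpha\|w\|+\mu\|d\|$, so $(1-\alpha)S(w)\le2R\mu\|d\|$. Taking $z=Tu$ in (3.5) and using (2.2), we obtain

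$$S(w^+)-S(w)\ge\mu\left(\frac{\lambda R^2}4-2R\|d\|\right)\ge\mu\left(\frac{\lambda R^2}8-\frac8\lambda\|d\|^2\right).$$

Thus $S(w)+8\|w\|^2/\lambda$ increases by at least $\lambda R^2/8$ at this step. Its values at iterates in the shell differ by at most $18R/\lambda$. These iterates are consecutive, so there are at most $1+144/(\lambda^2R)$ of them.

Let $\bar s<s<1$. Every $\rho\le1-s$ has $R(\rho)\ge s/A$, so at most $A$ shells cover the region $s\le\Gamma\le2s$. That region therefore contains at most $145A^2/(\lambda^2s)$ iterates. Summing over $s,2s,4s,\dots$ shows that at most $290A^2/(\lambda^2s)$ iterates have gap at least $s$. If $\Gamma(w_n)>\bar s$, the choice $s=\Gamma(w_n)$ gives the second bound in (3.4). ∎

**Corollary 3.2.** *Assume the hypotheses of Theorem 3.1, and let $0<q<1$.*

*(i) If $\|w_n-p\|=O(q^n)$, then $\Gamma(x_n)=O(n^{-1/2}\log n)$ and $\|x_n-p\|=O(n^{-1/4}\sqrt{\log n})$.*

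*(ii) If $C=E$ and $\|x_n-p\|=O(q^n)$, then $\Gamma(w_n)=O(n^{-1}\log^2n)$ and $\|w_n-p\|=O(n^{-1/2}\log n)$.*

*The logarithms can be omitted if the linearly convergent sequence $\{v_n\}$ satisfies $\Gamma(v_{n+m})\le\Gamma(v_n)/2$ for some $m$ and all $n$.*

*Proof.* In Theorem 3.1 take $N$ to be a sufficiently large multiple of $\log n$, rounded up, and use Lemma 2.2(iii).

For the last assertion, fix $s\in(0,1)$ and let $n$ be the last index with $\Gamma(v_n)\ge s$. Then $\Gamma(v_{n+m+1})\le s/2$, so (2.3) gives $(m+1)R(1-s)\ge s/2$. Now apply (3.4) with $A=2m+2$ and $\bar s=0$. ∎

We now turn to the lower bounds.

**Theorem 3.3.** *Let $\lambda_n\equiv\lambda\in(0,1]$ and $C=E=\ell^2$. There are a firmly nonexpansive mapping $T$, with $x_0=0$ and $\|p\|=1$, and a constant $c>0$ such that*

*(i) $\|w_{n+1}-p\|=(1-\lambda/32)\|w_n-p\|$ for all large $n$;*

*(ii) $c\,n^{-1/2}\le\Gamma(x_n)\le c^{-1}n^{-1/2}$ for all $n\ge1$;*

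*(iii) $c\,n^{-1/4}\le\|x_n-p\|\le c^{-1}n^{-1/4}$ for all $n\ge1$ outside a set having $O(\log N)$ elements in $[1,N]$.*

**Theorem 3.4.** *Let $\lambda_n\equiv\lambda\in(0,1]$ and $C=E=\ell^2$. There is $c=c(\lambda)>0$ such that, for each $r\in(0,\lambda/32]$, some firmly nonexpansive mapping with $x_0=0$ and $\|p\|=1$ satisfies*

$$\Gamma(w_n)\le(1-r)^{n-2}\quad(n\ge0),\qquad\Gamma(x_n)\ge c\quad(0\le n\le c/r^2).$$

*Proof of Theorems 3.3 and 3.4.* We make the two orbits separate, after which the hybrid orbit runs along a line. The nested orbit is held on intersections of old cuts and delayed there.

Put $L=2/\lambda$ and let $0<r\le1/(16L)$. Fix a unit vector $e$ and define

$$s_j=(1-r)^j,\qquad l_j=1-s_j,\qquad\delta_j=rs_j=l_{j+1}-l_j.$$

We write $z_a=\langle z,a\rangle$ for coordinates, and call $s(y)=1-y_e$ the *level* of $y$. A point of a configuration is *plain* if $d(y)=-rs(y)e$. A plain point of level $s_j$ has the cut $z_e\ge l_{j+1}$.

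Let $s_*\le1/2$ be a sufficiently small positive number depending only on $L$. Let $j_0$ be the first index with $s_{j_0}\le s_*$. For $j\ge j_0$ put

$$\sigma_j=2\sqrt{\delta_j/l_j},\qquad\kappa_j=\delta_j/\sigma_j=\sigma_jl_j/4.$$

Since $\sigma_j^2\le8rs_*$, we may require that

$$\sigma_j^2\le\frac1{32L},\qquad\sigma_j^2\left(16L\delta_j^2+\delta_j\Delta\right)\le\frac{r\Delta^2}8\quad\text{whenever }\Delta\ge\frac{\delta_j}{18}.\tag{3.6}$$

**Step 1. Separating the orbits.** Choose vectors $a_j,b_j,c_j$ for $j\ge j_0$ which, together with $e$, form an orthonormal basis of a space $E_0$. Dropping the index, a *block* at $j$ consists of the points

$$u=le,\qquad u'=u+\kappa a,\qquad u''=u+\kappa(a+b).$$

The point $u''$ is plain, and

$$d(u)=-\frac{\delta(e+\sigma a)}{1+\sigma^2},\qquad d(u')=-\frac{\delta(e+\sigma b)}{1+\sigma^2}.$$

The cuts at $u$ and $u'$ are $z_e+\sigma z_a\ge l+\delta$ and $z_e+\sigma z_b\ge l+\delta$.

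For Theorem 3.4 we place a block only at $j_0$. For Theorem 3.3 we place one at every $j\ge j_0$. At each other $j\ge0$ we place the plain point $l_je$. We also include the plain point $e$.

The nested orbit passes through the levels $s_j$ in order, visiting $u,u',u''$ in each block. Indeed, it arrives at $u$ with the cut $z_e\ge l$, and

$$u'=\tfrac{3l}4e+\tfrac l4(e+\sigma a),\qquad u''=\tfrac l2e+\tfrac l4(e+\sigma a)+\tfrac l4(e+\sigma b)\tag{3.7}$$

are nonnegative combinations of the inner normals of active cuts. Moreover, the cuts of a block contain every point with $z_e\ge l+\delta$ that is orthogonal to $a,b,c$. So they do not affect the later levels.

The hybrid orbit agrees with the nested one up to $u'$ in the block at $j_0$. In that block put $\theta=1/(17+\sigma^2)\in[1/18,1/17]$. The next hybrid iterate is

$$w^*=(1-4\theta)u'+\tfrac l4(1-\theta)(e+\sigma b)=(l+\theta\delta)e+\kappa(1-4\theta)a+\kappa(1-\theta)b,$$

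because this point lies on the boundaries of both $Q(u')$ and $H(u')$.

Add $w^*$ and the points $(1-(1-\theta r)s_j)e$, $j>j_0$, as plain points. The first of these axis points is $P_{H(w^*)}0$. It belongs to $Q(u')\cap H(u')\subset Q(w^*)$, so it is the next hybrid iterate. The others follow in order. This gives the assertions about $\{w_n\}$ in both theorems.

**Step 2. Cocoercivity.** Write $d(y)=-rs(y)e+v(y)$. Let $y,y'$ have different levels, and put $\Delta=|s(y)-s(y')|$. We claim that

$$r\Delta^2/4+\langle v(y),y-y'\rangle\ge16L\|v(y)\|^2.\tag{3.8}$$

This is clear for plain $y$. Every level other than $s_j$ differs from $s_j$ by at least $\delta_j/18$, and all points have nonnegative $a$- and $b$-coordinates. For $y=u$ or $u'$ we therefore have

$$\|v(y)\|\le\delta\sigma,\qquad\langle v(y),y-y'\rangle\ge-\delta\sigma^2\Delta,$$

and (3.8) follows from (3.6).

Using (3.8) for both orders of the pair, and $8Lr\le1/2$, we get

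$$[y,y']\ge r\Delta^2/2+16L\left(\|v(y)\|^2+\|v(y')\|^2\right)\ge4L\|d(y)-d(y')\|^2.\tag{3.9}$$

Distinct points of equal level belong to one block. For them,

$$[y,y']=\frac{\delta^2}{1+\sigma^2}\ge\frac{\delta^2}2\ge16L\delta^2\sigma^2\ge4L\|d(y)-d(y')\|^2.\tag{3.10}$$

So the configuration is $4L$-cocoercive.

In both theorems we shall apply Proposition 2.8 at points outside the hybrid orbit, and then apply Remark 2.6. The hybrid orbit is then unchanged. The resulting mapping fixes $e$, and all its fixed points satisfy the cuts $z_e\ge l_j$. Hence $p=e$.

**Step 3. Completion for Theorem 3.4.** Apply Proposition 2.8 at the points $l_je$, $j>j_0$, with $\varepsilon_j=\sigma_j$. The vector in condition (a) is $l_je/2$, which is an inner normal. Condition (b) follows from (3.6) and (3.9).

Each of these points is followed by at least $1/(512Lr)$ inserted points. Put $j_1=j_0+\lfloor1/r\rfloor+1$. The nested orbit takes at least $1/(1024Lr^2)$ steps to reach $l_{j_1}e$, where its gap is still

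$$s_{j_1}\ge s_*(1-r)^{2+1/r}\ge s_*/4.$$

This proves Theorem 3.4.

**Step 4. A slow passage in each block.** From now on $r=1/(16L)$. We enlarge each block by a passage along $c$, during which the three cuts used in (3.7) stay active. Put

$$M=256L,\qquad h=M^2\delta\sigma,\qquad D=\frac\kappa{8M},$$

so that $h\kappa=M^2\delta^2$ and $hD=M\delta^2/8$. By decreasing $s_*$ we arrange that $3M^2h^2\le\delta^2/(4L)$. For $0\le t\le4D$ define

$$y(t)=u''+tc,\qquad\psi(t)=\min\{1,\max\{0,t/D-1\}\},\qquad\varphi(t)=h\left(2-\frac t{4D}\right),$$

$$d_t=-\delta\psi(t)e+Mh(a+b)-\varphi(t)c.$$

Then

$$h\le\varphi(t)\le2h,\qquad t\varphi(t)\le M\delta^2,\qquad\|d_t\|^2\le2\delta^2,\qquad\|d_t+\delta e\|^2\le2\delta^2.$$

Let $t_0=0$ and $t_{i+1}=t_i+\|d_{t_i}\|^2/\varphi(t_i)$. The increments lie between $M^2h$ and $2\delta^2/h\le D$. Stop at the first index $I$ with $t_I\ge3D$; then $t_I\le4D$.

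Replace the plain point $u''$ by the *passage points* $y(t_i)$, $i<I$, with values $d_{t_i}$, followed by the plain *end point* $y(t_I)$.

We verify that the nested orbit visits these points in order. On the line $t\mapsto y(t)$, the cut at $y(t_i)$ is $t\ge t_{i+1}$. For optimality we use the following observation.

> **(N)** Let $\mu_i\ge0$, and suppose that $y(t)+\sum\mu_id_{t_i}$ has zero $c$-coordinate, where $t\le4D$. Then this vector is a nonnegative combination of $e$, $e+\sigma a$ and $e+\sigma b$.

Indeed, $\sum\mu_i\le4D/h=l/(8M^3\delta)$, so $m:=M^3\delta\sum\mu_i\le l/8$. By (3.7), the coefficients of $e+\sigma a$ and $e+\sigma b$ equal $l/4+m$. The coefficient of $e$ is at least $l/2-3m>0$.

Apply (N) to $y(t_{i+1})$ with the single multiplier $\mu_i=t_{i+1}/\varphi(t_i)$. It shows that $y(t_{i+1})$ is the next iterate. The new cuts do not affect later blocks: if $z_e\ge l+\delta$ and $z\perp a,b,c$, then

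$$\langle d_t,z-y(t)\rangle+\|d_t\|^2\le(-2M^3+M+2)\delta^2<0.$$

The enlarged configuration is still $4L$-cocoercive. The estimates of Step 2 remain valid for the points that are not passage points, with the end point in place of $u''$ in (3.10). Let $y=y(t_i)$ be a passage point. There are four cases.

1. *The point $y'$ has a different level.* Then $y'_c=0$ and $y'_a+y'_b\le(2-5\theta)\kappa$. Hence
$$\langle v(y),y-y'\rangle\ge-\delta\Delta+(M^3/4-M)\delta^2.$$
The left side of (3.8) is thus at least $(M^3/4-M-1/r)\delta^2\ge32L\delta^2$. So (3.8) and (3.9) hold.

2. *The point $y'$ is $u$ or $u'$.* Then $[y,y']\ge(M^3-M)\delta^2$, while $\|d(y)-d(y')\|^2\le6\delta^2$.

3. *The point $y'=y(t_k)$ is a passage point of the same block.* Then
$$[y,y']=\frac h{4D}(t_i-t_k)^2=\frac{8L\delta^2}{D^2}(t_i-t_k)^2\ge4L\|d(y)-d(y')\|^2.$$

4. *The point $y'$ is the end point.* Then $[y,y']=\varphi(t_i)(t_I-t_i)$. If $t_i\le2D$, this is at least $hD=32L\delta^2$, which suffices. If $t_i>2D$, it is at least $\|d_{t_i}\|^2\ge\delta^2$. In that case $\psi(t_i)=1$, so $\|d(y)-d(y')\|^2\le3M^2h^2\le\delta^2/(4L)$.

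**Step 5. Completion for Theorem 3.3.** In every block, apply Proposition 2.8 at the passage points $y=y(t_i)$ with $D/2\le t_i\le D$, taking

$$\varepsilon^2=8h/D=64M^3\sigma^2.$$

By decreasing $s_*$ we can make $\varepsilon$ as small as required, uniformly over the blocks. At these points $\psi(t_i)=0$ and $\|d(y)\|^2\le3M^2h^2$.

For condition (a), note that $2\varepsilon^{-2}\varphi(t_i)\le D/2\le t_i$. So for some $\mu\ge0$ the vector

$$y+2\varepsilon^{-2}d_{t_i}+\mu d_{t_{i-1}}$$

has zero $c$-coordinate. It is an inner normal at $y$ by (N). Since $-d_{t_{i-1}}$ is also an inner normal there, (a) follows.

For condition (b), first let $y'=y(t_k)$ be another passage point of the same block, and put $\tau=|t_i-t_k|\ge M^2h$. Then $[y,y']=\varepsilon^2\tau^2/32$. The right side of (b) is at most

$$4\varepsilon^2\left(12LM^2h^2+2h\tau\right)\le\frac{4(12L+2)}{M^2}\,\varepsilon^2\tau^2\le\frac{\varepsilon^2\tau^2}{32}.$$

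For every other $y'$, (3.9) and cases 2 and 4 give $[y,y']\ge r\delta^2/648$. All points have $a$- and $b$-coordinates in $[0,\kappa]$ and $c$-coordinate in $[0,4D]$. Therefore

$$4L\|d(y)\|^2+|\langle d(y),y-y'\rangle|\le(1+2M^3+M)\delta^2,$$

and (b) holds for small $\varepsilon$.

It remains to count. While $t_i\le D$, the increments are at most $3M^2h$. So at least $D/(6M^2h)-1$ passage points have $t_i\in[D/2,D]$. Each is followed by at least $D/(512Lh)$ inserted points. Since

$$\frac Dh=\frac1{8M^3\sigma_j^2}\ge\frac1{64M^3rs_j},$$

the nested orbit spends at least $\beta s_j^{-2}$ steps in block $j$, where $\beta>0$ depends only on $\lambda$.

Suppose that $x_n$ lies in block $j>j_0$. Then $n\ge\beta s_{j-1}^{-2}$, so $s_j\ge(1-r)\sqrt{\beta/n}$. Since $\Gamma(x_n)\ge\Gamma(l_{j+1}e)=s_{j+1}$, the lower bound in (ii) follows.

Unless $x_n$ is the first point of its block, its $a_j$-coordinate is $\kappa_j$. Hence

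$$\|x_n-p\|\ge\kappa_j\ge\sqrt{rs_j/8}.$$

Only $O(\log N)$ blocks begin by time $N$, so this gives the lower bound in (iii). The finitely many initial indices are covered by decreasing the constant. The upper bounds follow from (i) and the last assertion of Corollary 3.2. ∎

**Remark 3.5.** Suppose that the hybrid method reaches the gap $\gamma$ in $N$ steps. By (3.1), the nested method reaches $4\gamma$ within $\lceil9N^2/(\lambda^2\gamma^2)\rceil$ steps. No bound $O(N^a\gamma^{-b})$ can replace this if $a<2$ or $b<2$. Theorem 3.4, with a fixed small $\gamma$ and $r\to0$, excludes $a<2$. Theorem 3.3, where $N=O(\log(1/\gamma))$, excludes $b<2$.

**Remark 3.6.** All our examples are Bregman relatively nonexpansive for $\frac12\|\cdot\|^2$, so they satisfy the hypotheses of [6, Theorems 3.1 and 3.2]. With the admissible choice $\beta_n\equiv0$, the Halpern-type algorithm (3.43) of [6] and the algorithm of [14] reduce to (1.3) and (1.2) with $\lambda=1$. Thus the asserted comparison with [14] also fails in general. We make no claim about it for strictly positive $\beta_n$.

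## 4. Conclusions

The convergence theorems of [6] cannot be strengthened to say that nested sets are at least as fast as the two half-spaces of the hybrid method. For relatively nonexpansive mappings they can be arbitrarily slower. For nonexpansive mappings in Hilbert spaces, linear convergence of the hybrid method guarantees the error exponent $1/4$ for the nested method, and no better exponent. For mappings of the whole space, the reverse guarantee has exponent at least $1/2$.

The nonexpansive examples are infinite dimensional and are built for a given starting point and relaxation parameter. We have shown that each exponent in $N^2/\gamma^2$ is optimal. We have not determined whether the full product is attained when $N$ and $1/\gamma$ grow at comparable rates.
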